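# Deaths Alone Determine Death Rates: The Age–Period–Cohort Hazard under Double Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A register of deaths over a fixed period is a double-truncated sample. It contains neither the units that died earlier nor those still alive. Under independent truncation, death rates and the number of survivors cannot be recovered from it without further restrictions, such as parametric margins. We show that dependence removes this obstacle. Let the hazard be a product of unspecified continuous functions of age, calendar time and birth date, and let the distribution of births be unspecified too. We determine all hazards that the deaths fail to identify. They are the hazards depending on age only or on calendar time only, and the members of two explicit families with three and four parameters. Every other hazard is identified, together with the number at risk, however short the observation period. Outside the exceptional types and under smoothness, the maximum-likelihood estimator of the hazard converges at the one-dimensional nonparametric rate. The odds of surviving the period and the mortality trend then have asymptotically normal, efficient estimators. A short period is costly: with $M$ deaths in a period of length $s$, the efficient relative standard error for the survivors is at least of order $s^{-3}M^{-1/2}$. This order is exact under an explicit condition.

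## 1 Introduction

Double truncation arises when lifetimes are sampled through deaths in an observation period (Efron and Petrosian, 1999). Toparkus and Weißbach (2023) use such data to ask whether later-founded German enterprises live longer. Extending Weißbach and Wied (2022), they join exponential lifetimes and uniform births by a Gumbel–Barnett copula and profile out the latent sample size. In their discussion they question both margins, suggest comparing cohort effects with calendar-time effects, and raise inference on the unobserved sample size. All these points lead to one question. *Can death rates and the number of units at risk be learned from deaths alone, without a parametric model?*

Under independent truncation the answer is no, because the probability of outliving the observable ages is not identified (Kalbfleisch and Lawless, 1989). Existing methods work around the missing denominator. Moreira et al. (2021) estimate nonparametric margins under a parametric copula. Martínez-Miranda et al. (2015) put an age–period–cohort structure on the death counts, and Pittarello et al. (2023) put it on the reversed-time hazard, so that no survivors are needed. Demographers complete almost extinct cohorts by extrapolating survivor ratios (Thatcher et al., 2002).

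Two lines of work are closest to ours. The idea that a proportional covariate effect carries information on the truncated mass goes back to Finkelstein et al. (1993); see Zilberstein et al. (2026) for a recent example in which the baseline is not identified. In fisheries science, Doubleday (1976) and Pope and Shepherd (1982) fit products of age and year effects to catches alone, and the stock size is known to be poorly determined by such fits. We know of no characterization of the hazards that deaths identify once calendar effects are unspecified.

We give this characterization for the full age–period–cohort hazard, assuming only continuity. The question differs from the familiar indeterminacy of a linear trend among the three factors (Clayton and Schifflers, 1987; Kuang et al., 2008), where the hazard is taken as known. Here the hazard itself is at stake.

Section 2 defines the model. Section 3 classifies the unidentified hazards and shows that identification is stable. Section 4 develops efficient inference, and Section 5 quantifies the cost of a short observation period. The functional equation behind the classification is solved in the appendices.

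## 2 Population model, sampling, and likelihood

### 2.1 Population and latent sample

Units are born in a period of length $G$ that ends when the study starts, at date $0$. A unit has lifetime $X$, has age $T\in[0,G]$ at the study start, and dies at date $Y=X-T$. At date $y$, cohort $t$ has age $x=t+y$. An observation period of length $s$ covers the parallelogram
$$D=\{(x,y):0<y<s,\ 0<x-y<G\}.$$
In the coordinates $(t,y)$ this is a rectangle, and arguments of functions on $D$ are displayed in these coordinates. A dot denotes the derivative along a cohort, that is, in $y$ at fixed $t$.

**(A1) Latent sample.** The pairs $(X_i,T_i)$, $i=1,\dots,n$, are i.i.d., and $n$ is unknown. The density $f^T$ of $T$ and the probability $\pi(t)=\mathbb P(X\ge T\mid T=t)$ are positive and continuous on $[0,G]$, with $\pi(0)=1$.

**(A2) Hazard.** On the closure $\bar D$, the hazard of cohort $t$ at date $y$ is
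$$\mu=A(x)P(y)C(t),$$
with positive continuous functions $A$, $P$, $C$ on $[0,G+s]$, $[0,s]$, $[0,G]$. The class of these hazards is $\mathcal M$.

Nothing more is assumed about mortality before or after the observation period.

### 2.2 Data

**(A3) Observation.** The pair $(T_i,Y_i)$ is observed if $0\le Y_i\le s$. Nothing is known about the other units.

Let $\alpha=\mathbb P(0\le Y\le s)$, and let $M$ be the number of observations. Given $M$, the observations $(\tilde T_j,\tilde Y_j)$ are i.i.d. with density
$$p=N\mu,\qquad N=N_0(t)e^{-\Lambda},\qquad \Lambda(t,y)=\int_0^y\mu(t,y')\,dy',\tag{1}$$
where $N_0=f^T\pi/\alpha$. Thus $N$ is the density of units at risk per expected observed death. Every $\mu\in\mathcal M$ and positive continuous $N_0$ with $\int_Dp=1$ arise from some population.

The odds of outliving the period against dying in it are
$$\tau=\mathbb P(Y>s)/\alpha=\int_0^GN(t,s)\,dt.$$
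Since $\dot N=-p$, the data determine $N(t,y)-N(t,s)$. Without the product form in (A2), any positive number of survivors $N(t,s)$ in each cohort would fit them equally well.

### 2.3 Likelihood

Put $\theta=(\log N_0,\log\mu)$. Given $M$, the likelihood is $\prod_jp_\theta(\tilde T_j,\tilde Y_j)$.

Call $\tilde\mu\in\mathcal M$ a *twin* of $\mu$ if $\tilde\mu\ne\mu$ and $\tilde\mu$ gives the same $p$ for some $\tilde N_0$. By (1), this holds exactly when $w=\log(\mu/\tilde\mu)$ is not identically zero and satisfies $\dot w=\mu-\tilde\mu$.

Let $H$ be the space of sums $a(x)+b(y)+c(t)$ with each summand in $L^2(D)$, and let $\mathcal H=L^2(0,G)\times H$. Norms without subscript are $L^2$-norms. The derivative of $\log p_\theta$ in the direction $h=(\nu,w)\in\mathcal H$ is
$$\mathcal S_\mu h=\nu(t)+w-\int_0^y(\mu w)(t,y')\,dy'.\tag{2}$$
It vanishes for some $h\neq0$ exactly when $\dot w=\mu w$ has a nonzero solution in $H$. Twins and vanishing scores are therefore the cases $\varepsilon=1$ and $\varepsilon=0$ of one equation:
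$$\dot w=\mu\,\chi_\varepsilon(w),\qquad \chi_1(w)=1-e^{-w},\qquad\chi_0(w)=w.\tag{3}$$

## 3 Identification

### 3.1 The exceptional hazards

Four types of hazard in $\mathcal M$ play a special role.

- **(I)** $\mu$ depends on age only.
- **(II)** $\mu$ depends on the date only.
- **(III)** $\mu=\pm\{\xi(x)-\eta(y)\}$, where $\xi$ and $\eta$ are nonconstant solutions of the same equation $z'=z^2+\gamma$, with $\gamma\in\mathbb R$.
- **(IV)** $\mu=k\{\xi(x)-z_1\}\{\eta(y)-z_2\}$, where $\xi$ and $\eta$ are nonconstant solutions of the same equation $z'=k(z-z_1)(z-z_2)(z-z_3)$, with real $z_1,z_2,z_3$ and $k\ne0$.

Type (III) has three parameters. Type (IV) has four, after an affine normalization of $z$. For type (IV) put
$$\mu^*=k\{\xi(x)-z_2\}\{\eta(y)-z_1\}.$$
We call a hazard *regular* if it is of none of the four types. The following result is proved in Appendices A and B.

**Proposition 1.** *Let $\mu\in\mathcal M$ be of none of the types (I)–(III).*

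*(a) If $\mu$ has a twin, then $\mu$ has a representation (IV) with $z_1\ne z_2$ in which the twin is $\mu^*$.*

*(b) If $\mathcal S_\mu$ is not injective, then $\mu$ has a representation (IV) with $z_1=z_2$.*

**Theorem 1.** *Under (A1)–(A3), for any $G,s>0$, the density $p$ fails to determine $\mu$ if and only if $\mu$ is of type (I), (II) or (III), or of type (IV) with $z_1\neq z_2$ and $\mu^*>0$ on $\bar D$. In all other cases $p$ determines $\mu$, $N$ and $\tau$.*

**Proof.** Necessity is Proposition 1(a). Once $\mu$ is known, so is $N=p/\mu$. It remains to exhibit twins.

In type (III) we have $\dot\mu/\mu=\xi+\eta$, so $\dot p/p=\dot\mu/\mu-\mu$ equals $2\eta(y)$ or $2\xi(x)$. Hence in types (I)–(III) the density has the form $c(t)f(x)$ or $c(t)f(y)$. In the first case, the hazard $f(x)/\{K-\int_0^xf\}$ gives the same $p$ for every $K>\int_0^{G+s}f$. The second case is analogous.

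In type (IV), the cohort derivative of $\log(\mu/\mu^*)$ is
$$k(z_1-z_2)\{(\xi-z_3)-(\eta-z_3)\}=\mu-\mu^*.$$
So $\mu^*$ is a twin if it is positive and $z_1\neq z_2$. ∎

In terms of the data, identification fails in three situations only:

- the age at death is quasi-independent of the birth date;
- the date of death is independent of the birth date among the observed units;
- the hazard is of type (IV) and has the twin $\mu^*$.

The last does occur for every $G$ and $s$: take $k=1$, $(z_1,z_2,z_3)=(0,-1,1)$ and $0<\xi,\eta<1$.

Regularity is easy to check. Hazards of types (III) and (IV) are analytic on $D$, strictly monotone in age at each date, and strictly monotone in the date at each age. So a hazard that depends on both age and date is regular as soon as it has a kink, an age hump or a business cycle.

If the distribution of births is known, as in Toparkus and Weißbach (2023), the deaths also reveal what happened before the study.

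**Corollary 1.** *Let $\mu$ have no twin, and let $f^T$ be known. Then $p$ determines $\alpha$ and $\pi$. Suppose moreover that the hazard is known to be $A(x)P(y)$ from birth on, with $P$ continuous on $[-G,s]$. Then $p$ determines $A(x)P(y)$ for all $x\in[0,G+s]$ and $y\in[-G,s]$.*

**Proof.** We have $\alpha=f^T(0)/N_0(0)$ and $\pi=\alpha N_0/f^T$. For the second claim, normalize $A(0)=1$. Then $\mu$ determines $A$, and it determines $P$ on $[0,s]$. Further,
$$-\log\pi(t)=\int_0^tA(x)P(x-t)\,dx,\qquad0\le t\le G.$$
By Titchmarsh (1926), if a convolution of integrable functions vanishes on $[0,G]$, then the factors vanish a.e. on initial intervals whose lengths sum to at least $G$. As $A>0$, the equation has only one continuous solution $P$ on $[-G,0]$. ∎

### 3.2 Stable identification

Although the parameter is infinite-dimensional, the inverse problem is well posed. The first part of the next proof is the standard argument for closed sums of subspaces (Bickel et al., 1993, Appendix A.4).

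**Lemma 1.** *The space $H$ is closed in $L^2(D)$. If $\mu$ is regular, there is $K<\infty$ such that $\|h\|\le K\|\mathcal S_\mu h\|$ for all $h\in\mathcal H$.*

**Proof.** Let $L_x,L_y,L_t\subset L^2(D)$ be the closed subspaces of functions of one coordinate. For a bounded kernel $\kappa$, consider
$$v\mapsto\int_0^s\kappa(t,y,y')v(t,y')\,dy'.\tag{4}$$
This operator is Hilbert–Schmidt on $L_y$. It is also Hilbert–Schmidt on $L_x$. Indeed, let $\ell(x)$ be the length of the section of $D$ at age $x$. The squared Hilbert–Schmidt norm is at most
$$\|\kappa\|_\infty^2\,s\int_D\ell(x)^{-1}=\|\kappa\|_\infty^2\,s(G+s).$$
The same integral shows that the projection of $L_x$ onto $L_y$ is Hilbert–Schmidt. The projection onto $L_t$ is of the form (4).

Hence the summation map $\Sigma:L_x\times L_y\times L_t\to L^2(D)$ has $\Sigma^*\Sigma$ equal to the identity plus a compact operator. Its range $H$ is therefore closed, and bounded sequences in $H$ have bounded decompositions.

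Suppose that $h_j=(\nu_j,a_j+b_j+c_j)$ has norm one and bounded summands, and that $\mathcal S_\mu h_j\to0$. Pass to a subsequence along which all components converge weakly. The limit of $h_j$ is in the kernel of $\mathcal S_\mu$, so it is zero by Proposition 1(b). Subtracting the limits from the summands, we may assume that $a_j$ and $b_j$ tend weakly to zero. Every operator (4) then sends $v_j=a_j+b_j$ to zero in norm. Consequently
$$v_j+(\nu_j+c_j-c_j\Lambda)\to0.$$

Apply the projection, within each cohort, onto the span of $1$ and $\Lambda(t,\cdot)$. It is of the form (4), because the variance of $\Lambda(t,\cdot)$ over $[0,s]$ is at least $(s\min\mu)^2/12$. We obtain $\nu_j+c_j-c_j\Lambda\to0$, and hence $v_j\to0$. The variance bound gives $c_j\to0$, and then $\nu_j\to0$. This contradicts $\|h_j\|=1$. ∎

## 4 Wald-type inference for survivors and trend

### 4.1 Theory

**(A4) Parameter space.** For known $\beta>1$ and $L<\infty$, the space $\Theta$ consists of all $\theta$ with $\int_Dp_\theta=1$ for which $\log N_0$, $\log A$, $\log P$ and $\log C$ have $\beta$-Hölder norm at most $L$. For the true $\theta_0$ these norms are less than $L$, and the hazard is regular.

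The set $\Theta$ is compact in the supremum norm, so a maximum-likelihood estimator $\hat\theta$ exists. We consider two kinds of functional:
$$\psi(\theta)=\log\tau=\log\frac{\int_0^GN(t,s)\,dt}{\int_Dp_\theta}\qquad\text{and}\qquad\psi(\theta)=\int_Dg\log\mu,\quad g\in L^2(D).$$

The second kind includes the mortality trend. Let $\omega$ be a $C^1$ probability density on $\bar D$ that vanishes on the boundary. With derivatives taken at fixed age, put
$$\Delta=\int_D\omega\,\partial_y\log\mu=-\int_D(\partial_y\omega)\log\mu.$$
Then $\Delta<0$ says that, on average, later cohorts have lower mortality at the same age.

Both kinds of functional have a gradient $\psi'_\theta\in\mathcal H$ that is continuous in $\theta$ for the supremum norm. Their Taylor remainder is $O(\|h\|_\infty\|h\|)$, uniformly on $\Theta$. Neither changes when $N_0$ is rescaled, so $\langle\psi'_\theta,(1,0)\rangle=0$.

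By Lemma 1, the information operator $\mathcal I_\theta=\mathcal S_\mu^*\,p_\theta\,\mathcal S_\mu$ is boundedly invertible at $\theta_0$. By continuity in operator norm, this remains true in a supremum-norm neighbourhood. There, put $\Phi_\theta=\mathcal S_\mu\mathcal I_\theta^{-1}\psi'_\theta$. This function depends $L^2$-continuously on $\theta$ and satisfies
$$\int_D\Phi_\theta\,(\mathcal S_\mu h)\,p_\theta=\langle\psi'_\theta,h\rangle,\qquad\int_D\Phi_\theta\,p_\theta=0.\tag{5}$$
Its variance is
$$\sigma^2(\theta)=\int_D\Phi_\theta^2\,p_\theta=\sup_{h\in\mathcal H}\frac{\langle\psi'_\theta,h\rangle^2}{\int_D(\mathcal S_\mu h)^2p_\theta}.\tag{6}$$
Where $\mathcal I_\theta$ is not invertible, set $\Phi_\theta=0$.

We use sample splitting as in Schick (1986). Divide the observations into two halves, and let $\hat\theta_{-j}$ be the maximum-likelihood estimator from the half not containing $j$. Define
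$$\hat\psi=\frac1M\sum_{j=1}^M\big\{\psi(\hat\theta_{-j})+\Phi_{\hat\theta_{-j}}(\tilde T_j,\tilde Y_j)\big\}.$$

**Theorem 2.** *Assume (A1)–(A4), write $\sigma=\sigma(\theta_0)$, and let $n\to\infty$.*

*(a) $\|\hat\theta-\theta_0\|_\infty\to0$ in probability, and $\|\hat\theta-\theta_0\|=O_P(M^{-\beta/(2\beta+1)})$.*

*(b) $\sqrt M\{\hat\psi-\psi(\theta_0)\}$ converges in distribution to $\mathcal N(0,\sigma^2)$, and $\sigma(\hat\theta)\to\sigma$ in probability. The estimator $\hat\psi$ is semiparametrically efficient in the model $\{p_\theta:\theta\in\Theta\}$.*

*(c) Let $M^+$ be the number of latent units alive at date $s$. For $\psi=\log\tau$ and $\hat\tau=e^{\hat\psi}$,*
$$\frac{M\hat\tau-M^+}{\sqrt M}\ \xrightarrow{d}\ \mathcal N\big(0,\ \tau^2\sigma^2+\tau(1+\tau)\big).$$

**Proof.** Since $M/n\to\alpha>0$, parts (a) and (b) may be proved conditionally on $M=m\to\infty$.

(a) The densities $p_\theta$ are uniformly bounded away from zero and infinity, and they are Lipschitz in $\theta$ for the supremum norm. Their square roots thus inherit the bracketing entropy $O(\delta^{-1/\beta})$ of four univariate Hölder balls. Under this entropy bound, the maximum-likelihood estimator converges in Hellinger distance at the rate $\delta_m=m^{-\beta/(2\beta+1)}$ (van de Geer, 2000, Theorem 7.4). Therefore
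$$\|\log p_{\hat\theta}-\log p_{\theta_0}\|=O_P(\delta_m).$$
Compactness of $\Theta$ and Theorem 1 now give uniform consistency. By (1), uniformly for $\theta,\theta+h\in\Theta$,
$$\|\log p_{\theta+h}-\log p_\theta-\mathcal S_\mu h\|+\|p_{\theta+h}-p_\theta-p_\theta\mathcal S_\mu h\|=O(\|h\|_\infty\|h\|).\tag{7}$$
Take $\theta=\theta_0$ and $h=\hat\theta-\theta_0$. Lemma 1 gives $\|h\|\le O_P(\delta_m)+o_P(1)\|h\|$, which proves the rate.

(b) On a Hölder ball in two variables, the Gagliardo–Nirenberg inequality gives $\|h\|_\infty=O(\|h\|^{\beta/(\beta+1)})$. Let $\bar\theta$ be either half-sample estimator, and put $h=\theta_0-\bar\theta$. As $\beta>1$,
$$\|h\|_\infty\|h\|=O_P(m^{-\beta/(\beta+1)})=o_P(m^{-1/2}).$$
By (5) and (7) at $\bar\theta$,
$$\psi(\bar\theta)+\int_D\Phi_{\bar\theta}\,p_{\theta_0}=\psi(\bar\theta)+\langle\psi'_{\bar\theta},h\rangle+o_P(m^{-1/2})=\psi(\theta_0)+o_P(m^{-1/2}).$$
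Moreover $\|\Phi_{\bar\theta}-\Phi_{\theta_0}\|=o_P(1)$. Chebyshev's inequality for the other half, given $\bar\theta$, yields
$$\hat\psi-\psi(\theta_0)=\frac1m\sum_{j=1}^m\Phi_{\theta_0}(\tilde T_j,\tilde Y_j)+o_P(m^{-1/2}).$$
This proves normality. Consistency of $\sigma(\hat\theta)$ follows from continuity.

Directions $h$ with smooth components are dense in $\mathcal H$. After normalization they define submodels of $\Theta$, whose scores are the centred functions $\mathcal S_\mu h$. The function $\Phi_{\theta_0}$ lies in the closure of these scores and satisfies (5), so it is the efficient influence function. An estimator that is asymptotically linear with this influence function is efficient (van der Vaart, 1998, Lemma 25.23).

(c) The difference $M^+-\tau M$ is a sum of $n$ i.i.d. centred variables with variance $\alpha\tau(1+\tau)$. Given $(M,M^+)$, the observations are still i.i.d. with density $p_{\theta_0}$. So the limit in (b) is independent of the limit of $(M^+-\tau M)/\sqrt M$, and the variances add. ∎

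Part (c) gives a prediction interval for the number of living units, none of which has been observed. Part (b) gives a test for falling mortality: reject $\Delta\ge0$ when $\sqrt M\hat\Delta/\sigma(\hat\theta)$ is below the lower normal quantile. If $f^T(0)$ is known, part (a) shows that $\hat n=M\hat N_0(0)/f^T(0)$ satisfies $\hat n/n\to1$ in probability.

### 4.2 Examples

*Proportional cohort effects.* For $\mu=A(x)C(t)$, the ratio $\dot\mu/\mu$, where it exists, depends on age only. In types (III) and (IV) this ratio varies with the date at fixed age. So the proportional hazards model with an unspecified effect of the birth date is regular unless it reduces to type (I) or (II). In particular, exponential lifetimes with any nonconstant cohort-specific rate are regular.

*Gompertz mortality with a steady trend.* Let $\mu=\exp(b_0+b_1x-b_2y)$ with $b_1b_2\neq0$. This hazard is not a sum of a function of age and a function of the date, which excludes (I)–(III). Its logarithm has constant slope in age, whereas in type (IV) that slope is $k(\xi-z_2)(\xi-z_3)$. So $\mu$ is regular, and it is identified among all hazards in $\mathcal M$.

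## 5 Behaviour in short observation periods

Fix a population with infinitely differentiable $A$, $P$ and $C$, and let $s\downarrow0$. Let $\sigma_s^2\in[0,\infty]$ be the supremum in (6) for $\psi=\log\tau$. In this section partial derivatives refer to the coordinates $(t,y)$.

Put $E=e^\Lambda$ and $E_j(t)=\partial_y^jE(t,0)$. At $y=0$,
$$E_1=\mu,\qquad E_2=\dot\mu+\mu^2,\qquad E_3=\ddot\mu+3\mu\dot\mu+\mu^3.$$
Define two differential operators on $(0,G)$ by
$$\mathcal L_1\nu=(E_2\nu)'-(E_1\nu)'',\qquad\mathcal L_2\nu=(E_3\nu)'-(E_2\nu)''.$$

**Theorem 3.** *For every such population, $\liminf_{s\downarrow0}s^3\sigma_s>0$. If $\mathcal L_1\nu=\mathcal L_2\nu=0$ has only the zero solution, then also $\limsup_{s\downarrow0}s^3\sigma_s<\infty$.*

**Proof.** Write $\|v\|_s^2=s^{-1}\int_Dv^2$. The symbols $\asymp$ and $\lesssim$ hide constants that do not depend on small $s$.

*Reduction.* Let $g=\mathcal S_\mu(\nu,w)$. Since $p\asymp1/s$, we have $\int_Dg^2p\asymp\|g\|_s^2$. Solving (2) along cohorts gives
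$$w+\nu E=g+E\int_0^y\frac{\mu g}{E},\qquad\nu-\int_0^y\mu w=E\Big(\nu-\int_0^y\frac{\mu g}{E}\Big).$$
The integral operator acting on $g$ has norm $O(s)$, so $\|g\|_s\asymp\|w+\nu E\|_s$. The second expression is the derivative of $\log N$. With $\bar N=N_0/\int N_0$, which does not depend on $s$, it gives
$$\langle\psi',h\rangle=c_s\int_0^G\bar N\nu+O(\|g\|_s),\qquad c_s=\frac{\int N_0}{\int N(\cdot,s)}\to1.$$
Consequently
$$1+\sigma_s\asymp1+\sup_\nu\frac{|\int\bar N\nu|}{d_s(\nu)},\qquad d_s(\nu)=\inf_{w\in H}\|\nu E-w\|_s.\tag{8}$$

*Lower bound.* Take a positive solution of $(E_1\nu)'=E_2\nu$. Let $a$ be a primitive of $E_1\nu$, extended smoothly beyond $G$. Taylor's formula gives
$$\nu E=\nu(t)+a(t+y)-a(t)+O(y^3).$$
Thus $d_s(\nu)=O(s^3)$, while $\int\bar N\nu>0$. The first claim follows from (8).

*Upper bound.* Let $\|\cdot\|_{-2}$ be the norm of $W^{-2}$, the dual of the Sobolev space $W_0^{2,2}(0,G)$. The operator $\partial_t\partial_y(\partial_y-\partial_t)$ annihilates $H$ in the sense of distributions. It sends $\nu E$ to
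$$\mathcal L(y)\nu=\partial_t(\nu\,\partial_y^2E)-\partial_t^2(\nu\,\partial_yE).$$
As operators from $L^2(0,G)$ to $W^{-2}$, we have $\mathcal L(y)=\mathcal L_1+y\mathcal L_2+O(y^2)$.

Fix $\varphi\in C_c^\infty(0,1)$. Apply the differential operator to $\nu E-w$ with $w\in H$, and move the derivatives onto the test functions. The Cauchy–Schwarz inequality gives
$$\Big\|\int_0^s\mathcal L(y)\nu\ \frac{\varphi(y/s)}{s}\,dy\Big\|_{-2}\lesssim s^{-2}d_s(\nu).$$
Choose $\varphi$ with zeroth and first moments $(1,0)$, and then with moments $(0,1)$. This yields
$$\|\mathcal L_1\nu\|_{-2}+\|\mathcal L_2\nu\|_{-2}\lesssim s^{-3}d_s(\nu)+s\|\nu\|.\tag{9}$$

The map $\nu\mapsto(E_1\nu)''$ is onto $W^{-2}$ with a two-dimensional kernel, and $\nu\mapsto(E_2\nu)'$ is compact. So $\mathcal L_1$ is Fredholm, and the pair $(\mathcal L_1,\mathcal L_2)$ has closed range. The pair is injective by assumption, so the left side of (9) is at least a constant times $\|\nu\|$. For small $s$ we conclude that $d_s(\nu)\gtrsim s^3\|\nu\|$. The second claim follows from (8). ∎

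The Gompertz hazard of Section 4.2 satisfies the condition. Put $v=\mu\nu$ and $b=b_1-b_2$. Integrating both equations once and inserting the first into the second gives
$$(b+\mu)v-v'=k_1,\qquad k_1(b+\mu)-b_2\mu v=k_2,$$
with constants $k_1,k_2$. The second equation gives $v=k_1/b_2+k_3/\mu$ for a constant $k_3$. Insert this into the first. Since $\mu$, $1$ and $1/\mu$ are linearly independent, we get $k_1=k_3=0$.

As $\mathbb EM\asymp ns$, the efficient relative standard error is then of order $(ns^7)^{-1/2}$. This bound is small only if the expected number of deaths is large compared with $n^{6/7}$. For comparison, Berchenko (2026) obtains the threshold $n^{2/3}$ in the parametric Jelinski–Moranda model.

## 6 Discussion

Dependence between lifetime and truncation time is usually regarded as a complication. In the age–period–cohort model it is what makes the missing denominator recoverable. Independent truncation is one of the few cases in which the deaths do not determine the death rates.

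The results have limits. Because independence is exceptional, the Wald test of Section 4 is not a test of independence; for that purpose see Martin and Betensky (2005). Theorem 2 is pointwise, and we claim no uniformity near the four types. Theorem 3 shows that the observation period has to be long enough for deaths to deplete the cohorts visibly. This agrees with the experience in fisheries science, and a three-year register of business closures may well be too short. Finite-sample performance is not studied here.

The product form of the hazard is a real assumption, as is the absence of unrecorded exits. Incomplete registration does not affect $\mu$ if its probability depends only on the cohort, because it is absorbed by $N_0$. The Gumbel–Barnett model is not nested in (A2), although its hazard is a pure cohort effect to first order in the copula parameter. Finally, mortality beyond age $G+s$ remains unobserved, so unrestricted life expectancy still requires extrapolation.

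## Appendix A. Proof of Proposition 1

Let $w\not\equiv0$ solve (3). For $\varepsilon=1$ it is $\log(\mu/\tilde\mu)$ for a twin $\tilde\mu$, and for $\varepsilon=0$ it lies in $H$. We treat both cases together.

A function is *additive* if it has the form $f(x)+g(y)$. As $D$ is convex, a locally additive function is additive. A *rectangle* is an open set $I\times J\subset D$ in the coordinates $(x,y)$. A pair $(f,g)$ is *active* at $(x_0,y_0)$ if $f$ is constant on no neighbourhood of $x_0$ and $g$ is constant on no neighbourhood of $y_0$. The active points form a closed subset of $D$.

We derive the representations (I)–(IV) on $D$. They extend to $\bar D$ because $\mu$ is positive and continuous there.

### A.1 Preliminaries

The next two lemmas use the classical device of integrating a functional equation against a test function (see Aczél, 1966). The second treats an equation of Levi-Civita type.

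**Lemma 2.** *Let $v=a(x)+b(y)+c(t)$ near a point of $D$, with continuous summands and continuous $\dot v$. Then $a$ and $b$ are $C^1$ there, and $\dot v=a'(x)+b'(y)$.*

**Proof.** Integrate $v$ over $t$ against a smooth function with small support and integral one. The result is $C^1$ in $y$ and differs from $b(y)$ by a smooth function. So $b$ is $C^1$. Fixing $t$ then shows that $a$ is $C^1$. ∎

**Lemma 3.** *Let $f(x)+g(y)=A(x)P(y)C(x-y)$ on a rectangle $I\times J$, with all functions continuous, $A,P>0$, and $g$ nonconstant. Then $f$ and $A$ are analytic on $I$, and there are constants with*
$$f'=\kappa f^2+\kappa_1f+\kappa_0,\qquad A'/A=\kappa f+\kappa_2.$$
*In particular, $f$ is constant or $f'$ has no zero. The same holds with the roles of $x$ and $y$ exchanged.*

**Proof.** Write $C(x-y)=f_1(x)g_1(y)+f_2(x)g_2(y)$, where $(f_1,f_2)=(f,1)/A$ and $(g_1,g_2)=(1,g)/P$. Since $g_1$ and $g_2$ are linearly independent, there are $\varphi_1,\varphi_2\in C_c^\infty(J)$ with $\int g_j\varphi_i=\delta_{ij}$. Then $f_i(x)=\int C(x-y)\varphi_i(y)\,dy$, and so
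$$f_i'(x)=\int C(x-y)\varphi_i'(y)\,dy=\sum_jf_j(x)\int g_j\varphi_i'.$$
This is a linear system with constant coefficients. Substituting $f=f_1/f_2$ and $A=1/f_2$ gives the equations. The last claim follows from uniqueness for the equation of $f$. ∎

Write $w=a(x)+b(y)+c(t)$. For $\varepsilon=1$, Lemma 2 shows that $a$ and $b$ are $C^1$. For $\varepsilon=0$, we have $w=w_0(t)e^\Lambda$ with $w_0\in L^2(0,G)$, and the proof of Lemma 2 gives $C^1$ versions of $a$ and $b$. Then $w=(a'+b')/\mu$ and $c$ have continuous versions, for which (3) holds everywhere.

In both cases, with continuous $r=a'$ and $q=-b'$,
$$F:=\dot w=r(x)-q(y)\not\equiv0.$$
Put $\tilde\mu=\mu-\varepsilon F=\mu e^{-\varepsilon w}$, which is the twin when $\varepsilon=1$. Since $F/\mu=\chi_\varepsilon(w)$,
$$(F/\mu)^{\textstyle\cdot}=\tilde\mu\,F/\mu.\tag{A.1}$$
So along each cohort, $F$ vanishes identically or nowhere. Where $\lambda=\dot\mu/\mu$ exists, (A.1) reads
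$$\dot F=(\lambda+\tilde\mu)F.\tag{A.2}$$

### A.2 The case where $(r,q)$ is nowhere active

*Claim: $F$ has no zero, and $\mu$ is additive.*

Each point lies in a rectangle on which $F$ depends on $x$ only or on $y$ only. If $F$ vanishes at the point, it vanishes along the cohort through it, and hence on a neighbourhood. The zero set is thus open and closed, and so it is empty.

On such a rectangle, $\log|F/\mu|$ is a sum of continuous functions of $x$, $y$ and $t$. By (A.1), its cohort derivative is $\tilde\mu$. Lemma 2 shows that $\tilde\mu$ is locally additive, and so is $\mu=\tilde\mu+\varepsilon F$.

### A.3 The case where $(r,q)$ is active somewhere

*Claim: $(r,q)$ is active everywhere. Either $\mu$ is additive, or it is of type (IV) with $k(z_1-z_2)=\varepsilon$ and $\tilde\mu=\mu^*$.*

**Smoothness.** Take a rectangle $I\times J$ around an active point. Suppose that $a$ and $b$ are $C^j$ there, as we know for $j=1$. The function $K=C(t)\chi_\varepsilon(w)$ is a finite sum of terms $k_1(x)k_2(y)k_3(x-y)$, with $k_1,k_2\in C^j$ and $k_3$ continuous. Hence $K_\varphi(x)=\int K\varphi(y)\,dy$, taken at fixed $x$, is $C^j$ for every $\varphi\in C_c^\infty(J)$. From $F=APK$ we get
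$$A(x)K_\varphi(x)=r(x)\int\frac\varphi P-\int\frac{q\varphi}P.$$
As $q$ is nonconstant, one choice of $\varphi$ makes the right side $1$, and another makes it $r$. So $A$ and $r$ are $C^j$, and $a$ is $C^{j+1}$. The same argument applies to $P$, $q$ and $b$. By induction, all these functions are $C^\infty$.

**Eliminating the cohort factor.** The function $U=\lambda-\varepsilon F/2$ is additive, since $\lambda=A'/A+P'/P$. Put $\bar\mu=\mu-\varepsilon F/2$. From (A.2) and $\dot\mu=\lambda\mu$,
$$\dot F=(U+\bar\mu)F,\qquad\dot{\bar\mu}=U\bar\mu+\varepsilon F^2/4.$$
Where $F\ne0$, set $Z=\dot F/F$. Then $\bar\mu=Z-U$, and
$$\dot Z-\dot U-UZ+U^2=\varepsilon F^2/4.\tag{A.3}$$

Choose a component $I'$ of $\{r'\ne0\}$ in $I$ and a component $J'$ of $\{q'\neq0\}$ in $J$. On $I'\times J'$, use $r$ and $q$ as coordinates. Write $r'=R(r)$, $q'=Q(q)$ and $U=u(r)-v(q)$. Multiplied by $F^2$, equation (A.3) becomes
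$$F(RR'-QQ')-(R-Q)^2-(u-v)F(R-Q)+F^2\{(u-v)^2-Ru'+Qv'\}=\frac{\varepsilon F^4}{4},\tag{A.4}$$
with $F=r-q$. By continuity it also holds where $F=0$.

By Lemma 4 in Appendix B, $R$ and $Q$ are the same polynomial, of degree at most three. A nonconstant solution of $r'=R(r)$ cannot reach a zero of $R$. So $I'=I$, and likewise $J'=J$. The active set is therefore open as well as closed, and it equals $D$. The polynomial $R$ is the same on overlapping rectangles, hence on all of $D$.

**The form of $\mu$.** We now have
$$Z=\frac{R(r)-R(q)}{r-q},\qquad\mu=Z-U+\frac{\varepsilon F}{2}.$$
If $\deg R\le2$, then $Z$ and $\mu$ are additive.

Otherwise let $k$ be the leading coefficient of $R$. By Lemma 4, $U$ equals $k(r^2+q^2)$ plus an affine function of $(r,q)$. Hence
$$\mu=k(r-z_1)(q-z_2)+c_0$$
for constants $z_1,z_2,c_0$, which again agree on overlaps. The equation $\dot\mu=\lambda\mu$ is now the polynomial identity
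$$k\{R(r)(q-z_2)+(r-z_1)R(q)\}=\lambda\mu.$$
Suppose that $c_0\ne0$, and let $r\to\infty$ along the hyperbola $\mu=0$. The left side is $-c_0kr^2+O(r)$, while the right side is zero. So $c_0=0$. Setting $r=z_1$ or $q=z_2$ gives $R(z_1)=R(z_2)=0$, and
$$\lambda=\frac{R(r)}{r-z_1}+\frac{R(q)}{q-z_2}.$$

By (A.2), $Z=\lambda+\mu-\varepsilon F$. If $z_1=z_2$, evaluating this polynomial identity at $r=q=z_1$ gives $R'(z_1)=2R'(z_1)$, so the root is double. In every case, therefore, $R(z)=k(z-z_1)(z-z_2)(z-z_3)$ for some real $z_3$. The product rule for divided differences gives
$$Z=k\{(r-z_2)(r-z_3)+(r-z_2)(q-z_1)+(q-z_1)(q-z_3)\}.$$
Thus $\tilde\mu=Z-\lambda=k(r-z_2)(q-z_1)$, and $\varepsilon F=\mu-\tilde\mu=k(z_1-z_2)F$. This proves the claim, with $\xi=r$ and $\eta=q$.

### A.4 Additive hazards

It remains to show that if $\mu=f(x)+g(y)$, then $\mu$ is of type (I), (II) or (III). We may assume that neither $f$ nor $g$ is constant.

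**The pair $(f,g)$ is active somewhere.** Suppose not. Let $S_f$ be the set of points of $D$ near whose age $f$ is not constant. Define $S_g$ likewise, using the date. These sets are nonempty, disjoint and closed in $D$. By convexity, there is a segment from some $\zeta_f\in S_f$ to some $\zeta_g\in S_g$ whose interior meets neither set. Age varies along the segment, since otherwise it would lie in $S_f$. So $f$ is constant on one side of the age of $\zeta_f$.

On a small rectangle around $\zeta_f$, the function $g$ is constant, so $\mu=\mu(x)$. By (A.1), there
$$r(x)-q(y)=B(x)\exp\Big(\varepsilon\int^yq\Big)c_1(t),\qquad B=\mu\exp\int^x(\mu-\varepsilon r),$$
with continuous $c_1$. If $q$ were nonconstant on this rectangle, Lemma 3 would make $r$ and $B$ analytic. Then $(\exp\int^x\mu)'=B\exp(\varepsilon\int^xr)$ would be analytic, and so would $f$. This is impossible, as $f$ is constant on one side of the point but not on a neighbourhood. Hence $q$ is constant near the date of $\zeta_f$. Likewise $r$ is constant near the age of $\zeta_g$.

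By Section A.3, $(r,q)$ is then nowhere active. By Section A.2, $F$ has no zero. At interior points of the segment, $\mu$ is locally constant. So near every point of the segment, $\mu$ and $F$ depend both on $x$ only or both on $y$ only. The same holds for $w=\chi_\varepsilon^{-1}(F/\mu)$.

For $w$, each of these two alternatives is an open condition, and they exclude each other because $\dot w\ne0$. The first holds at $\zeta_f$ and the second at $\zeta_g$. This contradicts the connectedness of the segment.

**The hazard is of type (III).** By Lemma 3, $f'$ and $g'$ have no zero near an active point. So $(f,g)$ is active everywhere, and $f,g$ are local coordinates. The lemma also shows that $f'$ and $g'$ are polynomials of degree at most two in $f$ and $g$. If their quadratic coefficients are $\kappa$ and $\kappa^*$, then $\lambda=\kappa f+\kappa^*g+\delta$ for a constant $\delta$. Comparing coefficients in $f'+g'=\lambda(f+g)$ gives
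$$f'=\kappa f^2+\delta f+\gamma_0,\qquad g'=-\kappa g^2+\delta g-\gamma_0,\qquad\lambda=\kappa(f-g)+\delta.$$
If $\kappa=\pm1$, put $\xi=\kappa f+\delta/2$ and $\eta=-\kappa g+\delta/2$. Both solve $z'=z^2+\kappa\gamma_0-\delta^2/4$, and $\mu=\kappa(\xi-\eta)$. This is type (III).

Suppose that $\kappa\ne\pm1$. By (A.2) and Lemma 2, $r$ and $q$ are $C^1$, and
$$r'-q'=(r-q)\{(1+\kappa)f+(1-\kappa)g+\delta-\varepsilon(r-q)\}.\tag{A.5}$$
Put $\rho_1(x)=r'/f'$ and $\rho_2(y)=-q'/g'$. The mixed derivative of the right side of (A.5) in $x$ and $y$ must vanish, so
$$(1-\kappa)\rho_1+(1+\kappa)\rho_2=2\varepsilon\rho_1\rho_2.$$
For $\varepsilon=1$ this reads $(2\rho_1-1-\kappa)(2\rho_2-1+\kappa)=1-\kappa^2\neq0$. For either value of $\varepsilon$, it follows that $\rho_1$ and $\rho_2$ are constant, and that one vanishes only if the other does.

Thus $F=\rho_1f+\rho_2g+\text{const}$. The coefficients of $f^2$ and $g^2$ in (A.5) give $\rho_i(1-\varepsilon\rho_i)=0$ for $i=1,2$. Two cases remain.

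- If $\rho_1=\rho_2=0$, then $F$ is a nonzero constant. The braces in (A.5) must then vanish, although they are nonconstant.
- If $\varepsilon=\rho_1=\rho_2=1$, then $\tilde\mu=\mu-F$ is constant. So $\lambda=\dot w=\mu-\tilde\mu$. But $\lambda-\mu=(\kappa-1)f-(\kappa+1)g+\delta$ is nonconstant.

Both are impossible, so $\kappa=\pm1$. Together with Sections A.2 and A.3, this proves Proposition 1. ∎

## Appendix B. Solution of equation (A.4)

**Lemma 4.** *Let $R,u$ be smooth functions of $r$ on an interval, and let $Q,v$ be smooth functions of $q$ on an interval. Suppose that they satisfy (A.4) with $F=r-q$. Then $R$ and $Q$ are restrictions of one polynomial of degree at most three. If it has degree three and leading coefficient $k$, then $u$ and $v$ are quadratic polynomials with leading coefficients $k$ and $-k$.*

**Proof.** Equation (A.4) is invariant under a common translation of $r$ and $q$, and under the symmetry
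$$(r,R,u)\leftrightarrow(q,Q,-v).$$
Let $\mathcal P$ denote the polynomials of degree at most two. When (A.4) is expanded, every term lies in $\mathcal P$ as a function of $r$ or as a function of $q$, except for
$$2RQ+F(uQ+vR)-2F^2uv=\boldsymbol\ell(r)\cdot\boldsymbol m(q),$$
where
$$\boldsymbol\ell=(R,\ ru,\ u,\ rR-2r^2u),\qquad\boldsymbol m=(2Q-qv,\ Q+4qv,\ -qQ-2q^2v,\ v).$$
Hence, for every linear functional $\Gamma$ on functions of $r$ that annihilates $\mathcal P$,
$$\Gamma(\boldsymbol\ell)\cdot\boldsymbol m\in\mathcal P.\tag{B.1}$$

*Step 1: one of the pairs $(R,u)$ and $(Q,v)$ is rational.* Let
$$V=\{\boldsymbol a\in\mathbb R^4:\boldsymbol a\cdot\boldsymbol\ell\in\mathcal P\},\qquad V^*=\{\boldsymbol b\in\mathbb R^4:\boldsymbol b\cdot\boldsymbol m\in\mathcal P\}.$$
The vectors $\Gamma(\boldsymbol\ell)$ fill $V^\perp$. So $V^\perp\subset V^*$, and $\dim V+\dim V^*\ge4$. The symmetry exchanges the spans of the components of $\boldsymbol\ell$ and $\boldsymbol m$, so we may assume that $\dim V\ge2$.

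Each $\boldsymbol a\in V$ gives a relation
$$(a_1+a_4r)R+(a_3+a_2r-2a_4r^2)u\in\mathcal P.$$
If two such relations have a determinant that is not identically zero, then $R$ and $u$ are rational by Cramer's rule. Otherwise take a nonzero $\boldsymbol a\in V$ with $a_4=0$.

If $a_1=0$, all vectors in $V$ have vanishing first and fourth coordinates. Then $V^\perp\subset V^*$ gives $2Q-qv\in\mathcal P$ and $v\in\mathcal P$. So $Q$ and $v$ are rational.

If $a_1\neq0$, scale it to one and put $\gamma=a_3$. Every $\boldsymbol a'\in V$ satisfies
$$a_3'+a_2'r-2a_4'r^2=(a_1'+a_4'r)(\gamma+a_2r).$$
Since $\dim V\ge2$, some $\boldsymbol a'$ has $a_4'\ne0$, and so $a_2=-2$. It follows that $V^\perp$ contains $(2,1,0,-\gamma)$ and $(-\gamma,0,1,0)$. Therefore
$$5Q+(2q-\gamma)v\in\mathcal P,\qquad(q+2\gamma)Q+q(2q-\gamma)v\in\mathcal P.$$
The determinant of this system is $2(2q-\gamma)^2$, so $Q$ and $v$ are rational.

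*Step 2: $Q=R$, and all four functions may be assumed rational.* By symmetry, let $R$ and $u$ be rational. For fixed $q$, (A.4) is an identity of rational functions of $r$. Setting $r=q$, away from the poles, gives $Q=R$. If $R\in\mathcal P$, the lemma is proved. So assume that $R\notin\mathcal P$.

Put $Z=\{R(r)-R(q)\}/(r-q)$. Divide (A.4) by $F^2$, which gives back (A.3), and differentiate in $r$. This shows that $v(q)\,\partial_r(Z-2u)$ is rational in $(r,q)$. If $\partial_r(Z-2u)$ vanished identically, the symmetric function $Z$ would be a sum of a function of $r$ and a function of $q$. Then
$$2\{R(r)-R(q)\}=(r-q)\{R'(r)+R'(q)\}.$$
The mixed derivative gives $R''(r)=R''(q)$, contrary to $R\notin\mathcal P$. Hence $v$ is rational.

*Step 3: $R$ has no pole in $\mathbb C$.* Otherwise translate a pole to zero, so that $R\sim R_0r^{-j}$ with $j\ge1$. Let $l\ge0$ be the order of the pole of $u$ at zero. Consider (A.4) as $r\to0$, for generic $q$.

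- If $l\le j$, the coefficient of $r^{-2j-1}$ is $jR_0^2q$ plus a constant multiple of $q^2$. This is not zero.
- If $l>j+1$, the term $F^2u^2$ has a higher pole than all others.

So $l=j+1$. Writing $u\sim u_0r^{-j-1}$, the coefficient of $r^{-2j-2}$ gives $u_0=-(j+1)R_0$. By symmetry, $v\sim(j+1)R_0q^{-j-1}$.

In (B.1), let $\Gamma$ extract the Laurent coefficient of $r^{-j-1}$. This shows that $m_3\in\mathcal P$. The coefficient of $r^{-j}$ then gives
$$m_1-(j+1)m_2=(1-j)Q-(4j+5)qv\in\mathcal P.$$
But the coefficient of $q^{-j}$ in this function is $R_0\{1-j-(4j+5)(j+1)\}\neq0$, a contradiction.

*Step 4: the degree.* So $R$ is a polynomial of degree $d\ge3$, with leading coefficient $k$. Let $r\to\infty$ in (A.4), for generic $q$. The first two terms together are asymptotic to $(d-1)k^2r^{2d}$. If $u=O(r^{d-2})$, nothing cancels them. If $u$ grows faster than $r^{d-1}$, nothing cancels $F^2u^2$. Hence $u\sim\kappa kr^{d-1}$ for some $\kappa\neq0$. The coefficient of $r^{2d}$ gives
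$$\kappa^2-d\kappa+d-1=0,\qquad\text{so }\kappa\in\{1,d-1\}.$$
By symmetry, $v\sim-\kappa'kq^{d-1}$ with $\kappa'\in\{1,d-1\}$.

In (B.1), let $\Gamma$ extract the coefficient of $r^{d+1}$ at infinity. Then $\Gamma(\boldsymbol\ell)=(0,0,0,k(1-2\kappa))\neq0$, so $v\in\mathcal P$. This forces $d=3$, and by symmetry $u\in\mathcal P$.

Finally, the coefficient of $r^3q^3$ in $\boldsymbol\ell\cdot\boldsymbol m$ must vanish. It equals $k^2(2+\kappa+\kappa'-4\kappa\kappa')$. With $\kappa,\kappa'\in\{1,2\}$, this leaves only $\kappa=\kappa'=1$. ∎
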